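# One Reward Feature Can Cost a Factor of the Horizon: Lower Bounds for IRL Classification with Linear Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazzati, Mutti and Metelli (2025) formulate Inverse Reinforcement Learning (IRL) as the classification of rewards by their compatibility with an expert. In tabular MDPs with $d$-dimensional linear rewards, their algorithm explores for $\widetilde O(H^3S^2A/\epsilon^2)$ episodes, as many as it uses for arbitrary rewards. One might expect to replace a factor $S$ by $d$, and this is possible when the reward weights are the same at all stages. We prove that it is impossible in their model, where the weights may vary with the stage.

For every $\eta>0$, we construct MDPs with polynomially many states that require $\Omega(H^{4-\eta}dSA/\epsilon^2)$ episodes. An upper bound with leading term $\widetilde O(H^4dSA/\epsilon^2)$ shows that the best horizon exponent, among bounds linear in $S$, is exactly four. For long horizons we also prove a lower bound of $\Omega(H^3d^{5/6}S^{7/6}A/\epsilon^2)$, which is superlinear in $S$. Both lower bounds hold with a single binary feature and two actions, and both apply to reward-free exploration. The construction writes a product code into the sequence of weights and lets optimal control decode it.

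**Keywords:** Inverse Reinforcement Learning, Linear Rewards, Reward-Free Exploration, Lower Bounds, Product Codes

## 1 Introduction

Inverse Reinforcement Learning (IRL) asks which rewards explain the behavior of an expert (Ng and Russell, 2000). Lazzati, Mutti and Metelli (2025) score a candidate reward by the expert's suboptimality under it. Their algorithm, CATY-IRL, explores the environment once and then estimates this score for all candidates simultaneously.

They analyze three online settings: tabular MDPs, tabular MDPs with linear rewards, and Linear MDPs. For the first they have a matching lower bound, and for the third they conjecture that their dependence on the dimension is optimal. For the second they offer neither. There the transitions are arbitrary, and the rewards have the form $r_h(s,a)=\langle\phi(s,a),\theta_h\rangle$ with $\theta_h\in\mathbb R^d$. CATY-IRL ignores this structure while exploring, and it uses $\widetilde O(H^3S^2A/\epsilon^2)$ episodes.

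How much can the structure save? The natural guess is the rate $H^3dSA/\epsilon^2$. With constant weights, $d$ is known to replace one factor of $S$ (Wu et al., 2021). Moreover, varying the weights does not raise the worst-case cost of evaluating a fixed policy, although it raises the number of parameters from $d$ to $dH$. For $d=1$, think of one resource whose price changes over time. The guess says that preparing for all price schedules costs about as much as preparing for one.

We show that the guess fails by almost a full factor of $H$.

**Contributions.**

- We prove a lower bound of $\Omega(H^{4-\eta}dSA/\epsilon^2)$ episodes when $S/d$ is a large enough polynomial in $H$, and one of $\Omega(H^3d^{5/6}S^{7/6}A/\epsilon^2)$ when $H\ge 6S$. They hold even if the expert is known and the learner only outputs a boolean for each reward (Section 3.1).
- We construct an MDP of polynomial size with one feature, in which the weights control the optimal values of $H^{1-\eta}$ states independently, each by an amount $H^{1-\eta}$. The values of a fixed policy cannot behave in this way (Section 3.2).
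- We show that the exponent four is attained, by adapting known exploration techniques. We also remove a factor $H$ from the number of expert trajectories in the guarantee of CATY-IRL (Section 4).

| | Expert trajectories | Exploration episodes |
|---|---|---|
| CATY-IRL | $H^3d$ | $H^3S^2A$ |
| Upper bound, constant weights (Theorem 7) | $H^2d$ | $H^3dSA$ |
| Upper bound (Theorem 7) | $H^2d$ | $H^4dSA$ |
| **Lower bound**, $S\ge dH^{C(\eta)}$ (Theorem 2) | | $H^{4-\eta}dSA$ |
| **Lower bound**, $H\ge6S$ (Theorem 3) | | $H^3d^{5/6}S^{7/6}A$ |

*Table 1: Coefficients of $1/\epsilon^2$ in tabular MDPs with linear rewards, at constant confidence and without logarithmic factors.*

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. For a distribution $p$, $pf$ is the mean of $f$ under $p$. The vectors $\mathbf e_1,\dots,\mathbf e_d$ form the standard basis of $\mathbb R^d$. The symbols $c_0,C_0$ denote positive universal constants, which may differ between statements.

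**MDPs with linear rewards.** An MDP without reward has $S$ states, $A$ actions, horizon $H$, an initial state $s_0$, and unknown transitions $p_h(\cdot|s,a)$. The learner knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$. Following Lazzati et al. (2025), the rewards to classify are
$$
\mathfrak R_\phi=\Big\{r\in[-1,1]^{\mathcal S\times\mathcal A\times[H]}\;:\;r_h=\langle\phi,\theta_h\rangle\text{ with }\|\theta_h\|_2\le\sqrt d\text{ for all }h\Big\}.
$$
We denote the expected return of a policy by $J^\pi(r;p)$, the optimal return by $J^*(r;p)$, and the optimal value function by $V_h^*(s;p,r)$.

**IRL classification.** The (non)compatibility of $r$ with the expert's policy $\pi^E$ is
$$\overline{\mathcal C}(r)=J^*(r;p)-J^{\pi^E}(r;p).$$
A learner receives $\tau^E$ independent trajectories of $\pi^E$ and explores adaptively for $\tau$ episodes. It then answers queries about rewards without further interaction.

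**Definition 1 (PAC Algorithms).** An algorithm is $(\epsilon,\delta)$-PAC for one of the following tasks if, on every instance, with probability at least $1-\delta$, it meets the requirement for all $r\in\mathfrak R_\phi$ simultaneously.

- *Estimation:* it outputs $\widehat{\mathcal C}(r)$ with $|\widehat{\mathcal C}(r)-\overline{\mathcal C}(r)|\le\epsilon$.
- *Classification:* it accepts $r$ if $\overline{\mathcal C}(r)=0$, and rejects $r$ if $\overline{\mathcal C}(r)>2\epsilon$.
- *Reward-Free Exploration (RFE):* it outputs a policy $\widehat\pi_r$ with $J^*(r;p)-J^{\widehat\pi_r}(r;p)\le\epsilon$.

Estimation is the criterion of Lazzati et al. (2025). It implies classification, by accepting when $\widehat{\mathcal C}(r)\le\epsilon$.

**Codes.** An $[n,k,g]_q$ code is an injective linear map $\mathsf C:\mathbb F_q^k\to\mathbb F_q^n$ such that $\min_{u\ne0}\mathrm{wt}(\mathsf C(u))=g$. Here $\mathrm{wt}$ counts the nonzero coordinates.

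## 3 Limitations of Linear Rewards

In this section, we state the lower bounds, build the hard instances, and prove that they are hard. Throughout, $A\ge2$, and $\tau$ is the number of episodes of any algorithm that is $(\epsilon,1/2)$-PAC for one of the three tasks. The number $\tau^E$ is unrestricted.

### 3.1 The Lower Bounds

**Theorem 2 (Dependence on the Horizon).** Let $H\ge C_0$, $SA\le2^{\sqrt H}$, and $0<\epsilon\le\sqrt H$. For every integer $1\le\ell\le\frac1{10}\log_2H$,
$$
S\ge d\,2^{\ell H^{1/\ell}}\quad\Longrightarrow\quad\tau\ge c_0\,2^{-8\ell}\,\frac{H^4dSA}{\epsilon^2}.
$$
In particular, let $\eta\in(0,1)$ and $C(\eta)=2^{20/\eta}$. If also $H\ge2^{10/\eta}$, then
$$
S\ge d\,H^{C(\eta)}\quad\Longrightarrow\quad\tau\ge c_0\,\frac{H^{4-\eta}dSA}{\epsilon^2}.
$$

**Theorem 3 (Dependence on the Number of States).** Let $S\ge\max\{C_0,8d\}$, $H\ge6S$, $\ln(AH)\le S^{1/5}$, and $0<\epsilon\le\sqrt H$. Then
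$$
\tau\ge c_0\,\frac{H^3d^{5/6}S^{7/6}A}{\epsilon^2}.
$$

It matters that $S$ is polynomial in the second part of Theorem 2. With exponentially many states, an extra factor $H$ would be just a factor $\log S$. As stated, the theorem excludes every bound of the form
$$\widetilde O\big(H^{4-\eta}\,\mathrm{poly}(d)\,SA/\epsilon^2\big)+\mathrm{poly}(S,A,H,d)/\epsilon .$$
To see this, apply it with $\eta/2$, $d=1$, $A=2$, and $\epsilon$ a small enough inverse polynomial in $H$.

Both theorems are instances of the following result, which turns a code into a lower bound.

**Theorem 4 (From Codes to Lower Bounds).** Fix an $[n,k,g]_q$ code with $k\ge2$ and an integer $\ell\ge0$. Put
$$m=dk^\ell,\qquad w=q^{(k-1)\ell},\qquad\gamma=\frac1q\Big(\frac gn\Big)^\ell .$$
Suppose that
$$
S\ge8mw,\qquad H\ge4\max\{qn^\ell,\log_2S\},\qquad m\ge64\ln(SAH),\qquad0<\epsilon\le\frac{\gamma H}{216}.\tag{1}
$$
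Then
$$
\tau\ge c_0\,m\gamma^2\,\frac{H^3SA}{\epsilon^2}=\frac{c_0}{q^2}\Big(\frac{kg^2}{n^2}\Big)^{\ell}\,\frac{H^3dSA}{\epsilon^2}.
$$
This holds even if the features depend only on the state and lie in $\{0,\mathbf e_1,\dots,\mathbf e_d\}$, the weights lie in $\{0,1\}^d$, and the expert is deterministic and known.

### 3.2 Decoding by Optimal Control

Suppose that an MDP has $m$ states whose values the weights control independently, with gap $G$. That is, for some constant $J_0$ and each $x\in\{\pm1\}^m$, some weights give the $j$-th state the value $J_0+Gx_j/2$, for all $j$. Section 3.3 turns such a structure into a lower bound of order $SAH\cdot mG^2/\epsilon^2$. Our aim is therefore to make $mG^2$ large.

The values of a fixed policy are not enough. They have the form $V_j(\theta)=\sum_h\langle\psi_{j,h},\theta_h\rangle$ with $\|\psi_{j,h}\|_2\le1$. Averaging over a uniform $x$ gives
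$$
\frac{mG}2\le\mathbb E\sup_\theta\sum_jx_jV_j(\theta)\le\sqrt d\sum_h\mathbb E\Big\|\sum_jx_j\psi_{j,h}\Big\|_2\le H\sqrt{dm}.\tag{2}
$$
Hence $mG^2\le4dH^2$. We will reach almost $dH^3$ by using the maximization over actions.

A *trellis* of length $L$ and width $w$ is a directed graph with $L$ layers of at most $w$ nodes each. The first layer has one node. Every node outside the last layer has one or two edges to the next layer. Some nodes are *marked*. For a word $y\in\{0,1\}^L$, define
$$
\mathrm{val}(\mathsf T,y)=\max_{\text{paths }(o_1,\dots,o_L)\text{ of }\mathsf T}\ \sum_{t=1}^Ly_t\,\mathbb 1\{o_t\text{ is marked}\}.
$$
This is the optimal return of a deterministic MDP with two actions, one binary feature, and weights $y$.

We combine trellises in two ways.

- *Series.* Join every node in the last layer of one trellis to the first node of the next. On a concatenation of words, the values add. The width is the largest of the widths.
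- *Parallel.* Take $M\le2^b$ trellises of equal length and width $w$. Prepend $b$ unmarked layers, forming a binary tree whose $M$ leaves, all at depth $b$, are the first nodes of these trellises. The value is the largest of the $M$ values on the word without its first $b$ symbols. The width is $Mw$.

**Example 5.** Let a word encode three bits $x_1$, $x_2$, $x_1+x_2$ in three consecutive blocks, so that a path earns one unit for each bit it predicts. To test the claim $x_1=c$, let the agent guess $x_2$ and then predict all three bits accordingly. The best guess earns $3$ if the claim is true and $1$ if it is false.

Compared with one block, the number of bits has doubled, and the gap per block is $2/3$ of what it was. The net factor is $2\cdot(2/3)^2<1$. Over $\mathbb F_{11}$, however, two symbols can be encoded in twelve blocks so that a false claim misses eleven of them. The factor becomes $2\cdot(11/12)^2>1$, and the next lemma compounds it.

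**Lemma 6 (Recursive Decoders).** Fix an $[n,k,g]_q$ code with $k\ge2$, and integers $R\ge1$ and $\ell\ge0$. There exist a length $L_\ell\le2qRn^\ell$, a map $\mathsf E_\ell:\mathbb F_q^{[k]^\ell}\to\{0,1\}^{L_\ell}$, and trellises $\mathsf T_\ell(i,c)$ for $i\in[k]^\ell$ and $c\in\mathbb F_q$, with the following properties. Each trellis has length $L_\ell$ and width $q^{(k-1)\ell}$. Each word $\mathsf E_\ell(x)$ has exactly $Rn^\ell$ ones. For all $x,i,c$,
$$
\mathrm{val}\big(\mathsf T_\ell(i,c),\mathsf E_\ell(x)\big)=Rn^\ell-Rg^\ell\,\mathbb 1\{x_i\ne c\}.\tag{3}
$$

**Proof.** After composing $\mathsf C$ with an invertible linear map, we may assume that $\mathrm{wt}(\mathsf C(\mathbf 1))=g$, where $\mathbf 1$ is the all-ones vector. We use induction on $\ell$.

For $\ell=0$, the message $x$ is one symbol. Let $L_0=qR$, and split the positions into $q$ runs of length $R$, indexed by $\mathbb F_q$. The word $\mathsf E_0(x)$ is the indicator of run $x$. The trellis for $c$ is a single path, marked exactly on run $c$. Its value is $R\,\mathbb 1\{x=c\}$, as required.

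For $\ell\ge1$, write indices as $i=(j,i')\in[k]\times[k]^{\ell-1}$. Let $x_{\cdot,i'}\in\mathbb F_q^k$ be the column of $x$ with index $i'$. Encode every column, and collect the $t$-th symbols into a message $x^{(t)}\in\mathbb F_q^{[k]^{\ell-1}}$:
$$x^{(t)}_{i'}=\mathsf C(x_{\cdot,i'})_t,\qquad t\in[n].$$
With $b=\lceil(k-1)\log_2q\rceil$, define the concatenation
$$\mathsf E_\ell(x)=0^b\ \mathsf E_{\ell-1}(x^{(1)})\cdots\mathsf E_{\ell-1}(x^{(n)}).$$

For each of the $q^{k-1}$ vectors $u\in\mathbb F_q^k$ with $u_j=c$, put the trellises
$$\mathsf T_{\ell-1}(i',\mathsf C(u)_1),\ \dots,\ \mathsf T_{\ell-1}(i',\mathsf C(u)_n)$$
in series. Let $\mathsf T_\ell(i,c)$ be the parallel combination of these $q^{k-1}$ series.

The width is multiplied by $q^{k-1}$, and the number of ones by $n$. The length is $L_\ell=b+nL_{\ell-1}$. Since $b\le(n-1)q$, we have $L_\ell+q\le n(L_{\ell-1}+q)$. Hence $L_\ell\le(qR+q)n^\ell\le2qRn^\ell$.

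By the induction hypothesis and the linearity of $\mathsf C$,
$$
\begin{aligned}
\mathrm{val}\big(\mathsf T_\ell(i,c),\mathsf E_\ell(x)\big)
&=\max_{u:\,u_j=c}\ \sum_{t=1}^n\Big(Rn^{\ell-1}-Rg^{\ell-1}\mathbb 1\{\mathsf C(x_{\cdot,i'})_t\ne\mathsf C(u)_t\}\Big)\\
&=Rn^\ell-Rg^{\ell-1}\min_{u:\,u_j=c}\mathrm{wt}\big(\mathsf C(u-x_{\cdot,i'})\big).
\end{aligned}
$$
If $x_i=c$, the choice $u=x_{\cdot,i'}$ makes the minimum zero. Otherwise, every admissible $u-x_{\cdot,i'}$ is nonzero, so the minimum is at least $g$. The choice $u=x_{\cdot,i'}+(c-x_i)\mathbf 1$ attains $g$. This proves (3). ∎

The message has $k^\ell$ symbols, but a path only remembers $k-1$ guessed symbols per level. This is why few states suffice.

### 3.3 The Hard Instances

Assume (1), and set
$$
R=\Big\lfloor\frac H{4qn^\ell}\Big\rfloor,\qquad K=Rn^\ell,\qquad G=Rg^\ell,\qquad J_0=K-\frac G2,\qquad\rho=\frac{27\epsilon}G.
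$$
Then $L_\ell\le H/2$, $G\ge\gamma H/8$, $J_0\ge G/2$, and $\rho\le1$. Define $\lambda$ by
$$(1-\lambda)(J_0+\rho G/4)=J_0,\tag{4}$$
so that $0<\lambda\le1/3$. Let $H_1=\lfloor H/4\rfloor$ and $H_2=\lfloor H/2\rfloor$.

Identify $[m]$ with $[d]\times[k]^\ell$. Label two distinct elements of $\mathbb F_q$ by $-1$ and $+1$. From now on, arithmetic on these labels is over the reals.

The MDP has two absorbing states: $\bot$ with feature $0$, and $\top$ with feature $\mathbf e_1$. Unspecified features are $0$, and unspecified transitions lead to $\bot$.

**Decoders.** For each $j=(f,i)\in[m]$ and $c\in\{\pm1\}$, reserve $w$ states with feature $\mathbf e_f$ and $w$ states with feature $0$. At stage $H_2+t$, represent the nodes in layer $t$ of $\mathsf T_\ell(i,c)$ by distinct reserved states, using feature $\mathbf e_f$ exactly for the marked nodes. Every action follows an outgoing edge, and every edge is followed by some action. After the last layer, all actions lead to $\bot$.

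Let $s_{j,c}$ be the state that represents the first node. At all stages $h\le H_2$, it loops to itself.

**Routing.** Let $B$ be the largest power of two with $B\le S/8$. Add a complete binary tree with $B$ leaves, in which action $1$ leads to the left child and the other actions lead to the right child.

In $s_0$, at stages $h\le H_1$, action $1$ stays in $s_0$ and the other actions lead to the root of the tree. In $s_0$, at stage $H_1+1$, every action takes the *safe exit*. This leads to $\top$ with probability $J_0/K$, and to $\bot$ otherwise. The expert always plays action $1$, so it takes the safe exit.

**Gambles.** A *gamble* is a triple $z=(s,a,h)$, where $s$ is a leaf, $a$ is an action, and $h$ is one of the $H_1$ stages at which a leaf can be reached. By (1), these stages are at most $H_1+1+\log_2B\le H_2$. The number of gambles is $N=BAH_1$, so
$$SAH/128\le N\le SAH/32.$$
Each gamble has a hidden vector $v_z\in\{\pm1\}^m$ and the transitions
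$$
p(\bot|z)=\lambda,\qquad p(s_{j,c}|z)=(1-\lambda)\frac{1+\rho\,c\,v_{z,j}}{2m}.\tag{5}
$$
Only $v=(v_z)_z$ is unknown to the learner. We have used $4mw+2B+2\le S$ states, and any remaining states are unreachable.

**Rewards.** For $x\in\{\pm1\}^m$, define $r_x\in\mathfrak R_\phi$ by
$$\theta_{H_2+t,f}=\mathsf E_\ell(x_{f,\cdot})_t\qquad(t\in[L_\ell],\ f\in[d]),$$
and by $\theta_h=0$ at all other stages.

### 3.4 Proofs of the Lower Bounds

**Proof of Theorem 4.** We compute the compatibilities, extract from the learner a short list that contains every $v_z$, and bound the number of episodes needed to produce such a list.

*Step 1: compatibilities.* Each word $\mathsf E_\ell(\cdot)$ has $K$ ones, and $\top$ is entered by stage $H_2+1$. Thus the safe exit has expected return $J_0$ under every $r_x$, whatever actions follow. In particular, $J^{\pi^E}(r_x;p)=J_0$.

By (3), the optimal value of $s_{j,c}$ at any stage up to $H_2+1$ is
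$$K-G\,\mathbb 1\{x_j\ne c\}=J_0+\tfrac G2\,c\,x_j.$$
By (4) and (5), the best expected return after taking gamble $z$ is
$$
(1-\lambda)\Big(J_0+\frac{\rho G}2\frac{\langle v_z,x\rangle}m\Big)=J_0+\mu\Big(\frac{\langle v_z,x\rangle}m-\frac12\Big),\qquad\mu:=\frac{(1-\lambda)\rho G}2\ge9\epsilon.\tag{6}
$$
Every trajectory takes either the safe exit or exactly one gamble, and each of these options can be selected with certainty. Therefore
$$
\overline{\mathcal C}(r_x)=\mu\Big(\max_z\frac{\langle v_z,x\rangle}m-\frac12\Big)_+.\tag{7}
$$

*Step 2: a short list.* Let $\mathcal N_v=\{x:\max_z\langle v_z,x\rangle>m/4\}$. By Hoeffding's inequality and a union bound,
$$|\mathcal N_v|\le\zeta2^m,\qquad\zeta:=Ne^{-m/32}<1.$$
In particular, the expert is optimal for some $r_x$.

Let $Y$ consist of the learner's data and all of its internal randomness. We define a set $\mathcal L\subseteq\{\pm1\}^m$ as a function of $Y$, such that whenever the learner succeeds,
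$$\{v_z\}_z\subseteq\mathcal L\subseteq\mathcal N_v.\tag{8}$$

For classification, let $\mathcal L$ be the set of $x$ for which $r_x$ is rejected. By (7), $\overline{\mathcal C}(r_x)=\mu/2>2\epsilon$ if $x=v_z$, and $\overline{\mathcal C}(r_x)=0$ if $x\notin\mathcal N_v$. This gives (8). Estimation reduces to classification.

For RFE, let $\mathcal L$ be the set of $x$ for which $\widehat\pi_{r_x}$ takes the safe exit with probability less than $1/2$. For a given policy, this probability does not depend on $v$. By (6), if some $x=v_z$ lies outside $\mathcal L$, its policy loses at least $\mu/4>\epsilon$. If some $x\notin\mathcal N_v$ lies in $\mathcal L$, then every gamble is worse than the safe exit by at least $\mu/4$, so its policy loses at least $\mu/8>\epsilon$. This again gives (8).

*Step 3: information.* Draw the vectors $v_z$ independently and uniformly, and let $\mathbb P$ be the joint law of $(v,Y)$. Fix $z$. Let $\mathbb Q_z$ be the joint law when $v$ is drawn in the same way, but gamble $z$ uses the zero vector in place of $v_z$ in (5). Consider the event
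$$\mathcal E_z=\{v_z\in\mathcal L\text{ and }|\mathcal L|\le\zeta2^m\}.$$
By (8), $\mathbb P(\mathcal E_z)\ge1/2$. Under $\mathbb Q_z$, the vector $v_z$ is uniform and independent of $Y$, so $\mathbb Q_z(\mathcal E_z)\le\zeta$.

The expert's trajectories have the same law under both measures. The two transition laws at $z$ have KL divergence at most their $\chi^2$ divergence, which is $(1-\lambda)\rho^2$. Let $\tau_z$ be the number of visits to $z$. The chain rule and the data-processing inequality give
$$
\rho^2\,\mathbb E_{\mathbb P}[\tau_z]\ \ge\ \mathrm{KL}(\mathbb P\|\mathbb Q_z)\ \ge\ \mathbb P(\mathcal E_z)\ln\frac1{\mathbb Q_z(\mathcal E_z)}-\ln2\ \ge\ \frac m{64}-\frac12\ln(4N)\ \ge\ \frac m{128}.
$$
The last step uses $4N\le SAH$ and (1). Since $\sum_z\tau_z\le\tau$,
$$
\tau\ge\frac{Nm}{128\rho^2}\ge\frac{SAH\,mG^2}{128^2\cdot27^2\,\epsilon^2}.
$$
The theorem follows from $G\ge\gamma H/8$. ∎

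**Proof of Theorem 2.** For every $k$ there is an $[8k,k,g]_2$ code with $g\ge2k$, by the Gilbert–Varshamov argument. Indeed, a uniformly random linear map sends a fixed nonzero vector to a word of weight at most $2k$ with probability at most $e^{-k}$, and $2^ke^{-k}<1$.

Take $k=\lfloor(H/8)^{1/\ell}/8\rfloor$. Since $H^{1/\ell}\ge2^{10}$, we have $k\ge16$ and $k\ge(H/8)^{1/\ell}/16$. It follows that $4qn^\ell\le H$ and
$$
m\ge\frac{2^{-4\ell}dH}8\ge\frac{H^{0.6}}8,\qquad\gamma\ge\frac{2^{-2\ell}}2\ge\frac{H^{-0.2}}2,\qquad8mw\le8d\,4^{k\ell}\le d\,2^{\ell H^{1/\ell}}.
$$
Since $\log_2(SA)\le\sqrt H$ and $\epsilon\le\sqrt H$, all conditions in (1) hold once $H$ exceeds a universal constant. Moreover, $m\gamma^2\ge2^{-8\ell}dH/32$. Theorem 4 gives the first claim.

For the second claim, take $\ell=\lfloor\frac\eta{10}\log_2H\rfloor$, which is at least $\frac\eta{20}\log_2H$. Then $H^{1/\ell}\le C(\eta)$, so $2^{\ell H^{1/\ell}}\le H^{C(\eta)}$. Also $2^{-8\ell}\ge H^{-\eta}$. ∎

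**Proof of Theorem 3.** Choose a nonzero vector $y_t$ on each of the twelve lines through the origin of $\mathbb F_{11}^2$, and let $\mathsf C(u)_t=\langle u,y_t\rangle$. A nonzero $u$ is orthogonal to exactly one line, so this is a $[12,2,11]_{11}$ code.

Take $\ell=\lfloor\log_{22}(S/(8d))\rfloor$, so that $S/(176d)\le22^\ell\le S/(8d)$. Then
$$8mw=8d\,22^\ell\le S,\qquad4qn^\ell=44\cdot12^\ell\le6S\le H.$$
From $2\ge22^{0.22}$ and $12/11\le22^{0.03}$ we get $m\ge(S/176)^{0.22}$ and $\gamma\ge H^{-0.03}/11$. Thus (1) holds once $S$ exceeds a universal constant.

Finally, $kg^2/n^2=121/72$ and $(121/72)^6>22$. Hence $(kg^2/n^2)^\ell\ge(S/(176d))^{1/6}$, and Theorem 4 gives the claim. ∎

## 4 Attaining the Horizon Exponent

In this section, we show that the exponent in Theorem 2 cannot be raised. The algorithm is a variant of RF-Express (Ménard et al., 2021), analyzed over a net of rewards as in Wu et al. (2021). We give a full proof because IRL classification requires estimates of optimal returns, whereas guarantees for reward classes are usually stated for policies.

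### 4.1 Algorithm

Fix $\epsilon\in(0,1]$, $\delta\in(0,1)$, and a budget $\tau$. Set
$$
\begin{gathered}
\alpha=\frac\epsilon{32H},\qquad\iota=dH\ln\frac{24H}\epsilon+\ln\frac{12SAH\tau}\delta,\\
\beta=S\ln(\tau+1)+\ln\frac{6SAH\tau}\delta,\qquad\kappa=\frac{2\iota}\alpha+2H\beta.
\end{gathered}
$$

**Exploration phase.** Before episode $t\in[\tau]$, let $\nu^t_h(s,a)$ be the visit counts. Let $\widehat p^{\,t}$ be the empirical transition model, chosen arbitrarily at unvisited triples. With $W^t_{H+1}=0$ and $\kappa/0=\infty$, compute
$$
W_h^t(s)=\max_a\min\Big\{1,\ \frac\kappa{\nu_h^t(s,a)}+\widehat p^{\,t}_h(\cdot|s,a)W^t_{h+1}\Big\},
$$
and play a maximizing policy. At the end, keep $\widehat p=\widehat p^{\,t}$ for an episode $t$ that minimizes $W_1^t(s_0)$.

**Classification phase.** Given $r$, return $\widehat{\mathcal C}(r)=J^*(r;\widehat p)-\widehat J^E(r)$, where $\widehat J^E(r)$ is the average return of the expert's trajectories.

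### 4.2 Sample Complexity

**Theorem 7 (Upper Bound).** The algorithm is $(\epsilon,\delta)$-PAC for estimation with
$$
\tau^E=O\Big(\frac{H^2}{\epsilon^2}\Big(d+\log\frac1\delta\Big)\Big),\qquad
\tau=\widetilde O\Big(\frac{H^3SA}{\epsilon^2}\Big(dH+\log\frac1\delta\Big)+\frac{H^3S^2A}\epsilon\Big).
$$
If only rewards with $\theta_1=\dots=\theta_H$ are queried, $dH$ can be replaced by $d$, both in $\iota$ and in the bound.

For constant $\delta$ and $\epsilon\le\min\{1,dH/S\}$, this gives $\tau=\widetilde O(H^4dSA/\epsilon^2)$, which Theorem 2 matches up to $H^\eta$ and logarithms. The result also covers the suboptimal-expert score of Lazzati et al. (2025), which is a $1$-Lipschitz function of $\overline{\mathcal C}$.

**Proof.** It suffices to estimate each of $J^{\pi^E}$ and $J^*$ uniformly within $\epsilon/2$, with failure probability $\delta/2$.

*Step 1: the expert's return.* Let $\omega_h$ be the expert's state-action distribution at stage $h$, and let $\widehat\omega_h$ be its empirical version. Take an orthonormal basis $(f_j)$, in $L^2(\omega_h)$, of the span of the $d$ features. Since $r_h$ has norm at most one in this space,
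$$
\mathbb E\sup_r|(\widehat\omega_h-\omega_h)r_h|\le\Big(\sum_j\mathbb E\big[((\widehat\omega_h-\omega_h)f_j)^2\big]\Big)^{1/2}\le\sqrt{d/\tau^E}.
$$
Changing one trajectory changes $\widehat J^E(r)$ by at most $2H/\tau^E$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
$$
\sup_r|\widehat J^E(r)-J^{\pi^E}(r;p)|\le H\sqrt{d/\tau^E}+H\sqrt{2\ln(2/\delta)/\tau^E}.
$$
This gives the bound on $\tau^E$.

*Step 2: concentration.* The set $\mathfrak R_\phi$ lies in the sup-norm unit ball of a space of dimension at most $dH$. It therefore has an $\epsilon/(8H)$-net $\mathcal R_0\subseteq\mathfrak R_\phi$ of size at most $(24H/\epsilon)^{dH}$. With constant weights, the dimension is at most $d$. In every model, $J^*$ is $H$-Lipschitz in the reward, so accuracy $\epsilon/4$ on $\mathcal R_0$ suffices.

Draw in advance an i.i.d. list of next states for each triple $(s,a,h)$. At a given triple, write $p$ for the true law and $\widehat p$ for the empirical law of the first $\nu$ samples. For $r\in\mathcal R_0$, write $V_h=V_h^*(\cdot\,;p,r)$ and $\sigma^2=\sigma_h^2(s,a)=\mathrm{Var}_p(V_{h+1})/(8H^2)$.

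With probability at least $1-\delta/3$, for all triples, all $\nu\in[\tau]$, and all $r\in\mathcal R_0$,
$$
\mathrm{KL}(\widehat p\|p)\le\frac\beta\nu,\qquad\frac{|(\widehat p-p)V_{h+1}|}{2H}\le2\sqrt{\frac{\sigma^2\iota}\nu}+\frac\iota\nu\le\alpha\sigma^2+\frac{2\iota}{\alpha\nu}.\tag{9}
$$
The first bound uses $\Pr(\nu\,\mathrm{KL}(\widehat p\|p)>\beta)\le(\nu+1)^Se^{-\beta}$ (Cover and Thomas, 2006, Theorem 11.2.1). The second is Bernstein's inequality.

For any $f:\mathcal S\to[0,1]$, the triangle inequality gives
$$\sqrt{\widehat pf}-\sqrt{pf}\le\big\|\sqrt{\widehat p}-\sqrt p\big\|_2\le\sqrt{\mathrm{KL}(\widehat p\|p)}.$$
Hence, for all such $f$ simultaneously,
$$
\widehat pf\le(1+1/H)\,pf+2H\beta/\nu.\tag{10}
$$

*Step 3: total variance.* Define $F_{H+1}=0$ and $F_h(s)=\max_a\{\sigma_h^2(s,a)+pF_{h+1}\}$. We claim that $F_h\le1$.

Let $Z_h=H-h+1-V_h\in[0,2H]$. For every action, the Bellman equation gives $pZ_{h+1}\ge(Z_h(s)-2)_+$. Hence $(pZ_{h+1})^2\ge Z_h(s)^2-8H$, and
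$$\mathrm{Var}_p(V_{h+1})\le p(Z_{h+1}^2)-Z_h(s)^2+8H.$$
Under any policy, the expectations of these bounds telescope to at most $8H^2$. This proves the claim.

*Step 4: $W$ bounds the error.* Fix $t$ and drop it from the notation. Define
$$\xi_h=\frac{|V_h^*(\cdot\,;\widehat p,r)-V_h|}{2H}\le1,\qquad\alpha_h=\alpha(1+1/H)^{H+1-h}\le3\alpha\le1.$$
We prove by backward induction that
$$\xi_h\le\alpha_hF_h+W_h.\tag{11}$$
Both sides vanish at $h=H+1$. At $(s,h)$, some action satisfies $\xi_h(s)\le|(\widehat p-p)V_{h+1}|/(2H)+\widehat p\,\xi_{h+1}$. If its count $\nu$ is zero, then $W_h(s)=1$ and (11) holds. Otherwise, (9), the induction hypothesis, and (10) give
$$
\begin{aligned}
\xi_h(s)&\le\alpha\sigma^2+\frac{2\iota}{\alpha\nu}+\alpha_{h+1}\Big(\big(1+\tfrac1H\big)pF_{h+1}+\frac{2H\beta}\nu\Big)+\widehat pW_{h+1}\\
&\le\alpha_hF_h(s)+\frac\kappa\nu+\widehat pW_{h+1}.
\end{aligned}
$$
Together with $\xi_h\le1$, this proves (11). So if $W_1(s_0)\le\alpha$, the error in $J^*$ on $\mathcal R_0$ is at most $8H\alpha=\epsilon/4$.

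*Step 5: $W$ becomes small.* Let $X_t=\sum_h\min\{1,2\kappa/\nu_h^t(s_h^t,a_h^t)\}\in[0,H]$, summed along episode $t$. Let $\bar X_t$ be its conditional mean given the earlier episodes. Applying (10) to $W_{h+1}^t$ and unrolling along the policy played gives $W_1^t(s_0)\le3\bar X_t$. Summing over the successive visits to each triple gives $\sum_tX_t\le3\kappa SAH\ln(e\tau)$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_{t'\le t}(\bar X_{t'}/2-X_{t'})/H\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/6$,
$$\sum_t\bar X_t\le2\sum_tX_t+2H\ln(6/\delta)\le2\sum_tX_t+\kappa.$$
Therefore $\min_tW_1^t(s_0)\le21\kappa SAH\ln(e\tau)/\tau$. This is at most $\alpha$ as soon as
$$
\tau\ge42\,SAH\ln(e\tau)\Big(\frac\iota{\alpha^2}+\frac{H\beta}\alpha\Big),
$$
which holds for a $\tau$ of the stated order. ∎

## 5 Discussion

**Where varying weights are costly.** Compatibility is the difference of two returns. For the expert's return, varying weights are harmless: the supremum over rewards splits across stages, and order $H^2d/\epsilon^2$ trajectories suffice. For the optimal return, the learner can be made to pay for almost all $dH$ parameters. The contrast between (2) and Lemma 6 shows that the maximization over policies causes this difference.

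**Two objectives.** For $d=1$, each stage of a hard reward uses one of two fixed reward tables, $0$ or $\phi$. The lower bounds therefore apply to multi-objective RL with two objectives, if the preference may change within an episode.

**Generative models.** The proof of Theorem 4 uses the interaction protocol only through $\sum_z\tau_z\le\tau$. The same lower bounds thus hold for the number of queries to a generative model.

## 6 Related Work

**IRL classification and arbitrary rewards.** The framework is due to Lazzati et al. (2024, 2025), and RFE is due to Jin et al. (2020). For arbitrary rewards and constant confidence, the rate is $\widetilde\Theta(H^3S^2A/\epsilon^2)$. See Ménard et al. (2021) for the upper bound, and Lazzati et al. (2024) and Ridel and Cohen (2026) for lower bounds.

**Finite reward classes.** Zhang et al. (2020), Li et al. (2024), and Ridel and Cohen (2026) study exploration for finitely many rewards. For $M$ known rewards, Chen and Zhang (2026) prove an upper bound of $\widetilde O(H^3SA\log M/\epsilon^2)$ and, under conditions on the parameters, a lower bound of order $H^3SA\min\{S,\log M\}/\epsilon^2$. Such lower bounds choose the rewards freely, so they do not determine the cost of a class with few features.

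**Linear preferences.** The closest earlier work is that of Wu et al. (2021). With stationary transitions and one preference vector for the whole episode, they obtain $\widetilde O(\min\{d,S\}H^3SA/\epsilon^2)$ episodes. For a constant preference in the simplex and a discounted generative model, Wang (2026) shows that the cost is only logarithmic in the number of objectives. We know of no earlier lower bound for tabular MDPs with linear rewards that exceeds $H^3dSA/\epsilon^2$ by more than logarithmic factors.

**Techniques.** The waiting state and routing tree come from Domingues et al. (2021), and the perturbed uniform transitions follow Jin et al. (2020). Step 3 in the proof of Theorem 4 is a list version of Fano's inequality. The map $\mathsf E_\ell$ is a product code (Elias, 1954) with its symbols written as indicator vectors. Decoding on a trellis is classical (Bahl et al., 1974), and recursive decoding of a stream in small space is studied by Gupta et al. (2024). Our contribution is to realize such a decoder as an optimal value function, with the exact gap (3), and to derive lower bounds on exploration from it.

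## 7 Conclusion

Linear rewards allow one factor of $S$ to be removed from the leading term of the exploration bound of CATY-IRL. The factor that replaces it is $dH$, and the exponent of $H$ cannot be reduced, even for one binary feature.

**Limitations.** We do not determine the minimax rate in every regime. Theorem 2 needs $S/d$ to be a polynomial in $H$ whose degree grows exponentially in $1/\eta$, and our universal constants are large. The upper bound matches only when its term in $1/\epsilon$ is dominated.

**Future Directions.** For $d=1$ and long horizons, the complexity lies between $H^3S^{7/6}A/\epsilon^2$ and $H^3S^2A/\epsilon^2$, up to logarithms. The true exponent of $S$ is open. In particular, we do not know whether one feature can be as costly as arbitrary rewards.
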